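# A Short Primal Proof of the Mangasarian–Meyer Perturbation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\bar x$ minimize a function $f$ over the solution set of a linear program. Mangasarian and Meyer showed that when a small positive multiple of $f$ is added to the objective, $\bar x$ stays optimal and no new solutions appear. They assume that one such perturbed objective is bounded below on the feasible set, and that $f$ (a) has a one-sided Lipschitz property near the solution set, (b) is convex on an open convex set containing the feasible set, or (c) is continuously differentiable near a compact solution set. We give a short proof of all three cases from elementary calculus and the definition of convexity. It uses no duality, multipliers, vertex decomposition of the feasible set or quoted error bound. In case (b) the lower bound is not needed.

**Key words:** Linear Programming, Perturbation, Exact Regularization, Weak Sharp Minima.

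**AMS Subject Classifications:** 90C05, 90C30, 90C31

---

Consider the linear program

$$
(1)\qquad \text{Minimize } px \quad \text{subject to } Ax\ge b,
$$

with $p\in R^n$, $b\in R^m$ and a real $m\times n$ matrix $A$ whose rows are $A_i$. Write $S$ for its feasible set, $\bar S$ for its solution set, always assumed nonempty, and $\bar\theta$ for its minimum value. Given $f:R^n\to R$ and $\epsilon\ge0$, let $\bar S(\epsilon)$ be the solution set of

$$
(2)\qquad \text{Minimize } px+\epsilon f(x) \quad \text{subject to } Ax\ge b.
$$

The main theorem of Mangasarian and Meyer [13, Theorem 4] gives three alternative conditions under which a minimizer $\bar x$ of $f$ on $\bar S$ satisfies $\bar x\in\bar S(\epsilon)\subset\bar S$ for small $\epsilon$. Their proof first shows that $px$ grows at least linearly with the distance from $\bar S$, by dualizing a projection problem and bounding the vertices of the dual. It continues with two more lemmas and, for convex $f$, a Lipschitz theorem, a truncation of $S$ and an argument removing the truncation.

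Later treatments of convex programs [8, 9] rest on the existence of multipliers and do not cover the nonconvex cases. A proof by vertices for the squared norm on a polytope is given in [10]. The growth property is recovered from the theory of weak sharp minima in [3]. It is also a special case of Hoffman's error bound [12], which has been derived from Fenchel duality in [4] and from tangent cones of polyhedral mappings in [14]. Quoting such a result only moves the work elsewhere, because the theorem itself implies the growth property (Example 1). The work closest to ours is that of Azé and Corvellec [1, 2], who obtain error bounds, Hoffman's among them, from Ekeland's principle [7] and estimates of slopes or subdifferentials. See [6] for an account of that method.

The proof below is simpler than these routes at two points. First, the vector leading from a nonoptimal feasible point $y$ to a solution is a feasible descent direction at every point with the same active constraints as $y$. Finitely many such vectors and one application of the Weierstrass theorem give the growth property, with no dual object and no theory of polyhedra. Second, one convex combination settles the convex case on all of $S$, without a Lipschitz theorem, subgradients or truncation.

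Theorem 1 is Theorem 4 of [13], with one hypothesis removed in the convex case. Its whole proof consists of the argument following it and the proof of Lemma 1. Theorems 2 and 3 then recover the local and Karush-Kuhn-Tucker results of [13] for linear programs, apart from a clause on pseudoconvex $f$ which Example 2 shows to be false. Two corollaries treat uniqueness. The side result on nonlinear programs [13, Theorem 2] is not considered.

We use the $\infty$-norm $\|\cdot\|$. For each $x$ let $\mu(x)$ be a nearest point of the closed convex set $\bar S$, chosen in any fixed way, and put

$$
\rho(x)=\|x-\mu(x)\|,\qquad g(x)=px-\bar\theta .
$$

On $S$ both functions are nonnegative and vanish exactly on $\bar S$. The growth property [13, Lemma 1], proved in the Appendix, compares them.

**Lemma 1.** *For some $\alpha>0$ we have $\alpha\rho(x)\le g(x)$ at every $x\in S$.*

The Lipschitz property of [13] requires positive constants $\delta$ and $K$ with

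$$
(3)\qquad f(\mu(x))-f(x)\le K\rho(x)\quad\text{whenever } x\in S \text{ and } \rho(x)\le\delta .
$$

It does not require $f$ to be continuous.

**Theorem 1.** *Let $\bar x$ minimize $f$ on $\bar S$, and assume one of the following.*

*(a) $f$ satisfies (3).*

*(b) $f$ is convex on an open convex set $U\supset S$.*

*(c) $\bar S$ is compact and $f$ is continuously differentiable on an open set $U\supset\bar S$.*

*In cases (a) and (c) assume also that $px+\epsilon^*f(x)$ is bounded below on $S$ for some $\epsilon^*>0$. Then there is an $\bar\epsilon>0$ such that $\bar x\in\bar S(\epsilon)\subset\bar S$ for all $\epsilon\in[0,\bar\epsilon]$.*

**Proof.** It is enough to find $L\ge0$ such that

$$
(4)\qquad f(\bar x)-f(x)\le L\,\bigl(\rho(x)+g(x)\bigr)\quad\text{for } x\in S .
$$

Indeed, with $M=L(1+1/\alpha)$, Lemma 1 then gives

$$
(5)\qquad \bigl(px+\epsilon f(x)\bigr)-\bigl(p\bar x+\epsilon f(\bar x)\bigr)\ \ge\ (1-\epsilon M)\,g(x).
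$$

When $\epsilon M<1$ the right side is nonnegative on $S$ and positive on $S\setminus\bar S$, which is the assertion.

(a) If $\rho(x)\le\delta$, then

$$
f(\bar x)-f(x)\le f(\mu(x))-f(x)\le K\rho(x).
$$

The lower bound on $px+\epsilon^*f(x)$ gives a constant $C\ge0$ with $f(\bar x)-f(x)\le C+g(x)/\epsilon^*$ on $S$. If $\rho(x)>\delta$, then $C\le C\rho(x)/\delta$. So (4) holds with $L=\max\{K,\ C/\delta,\ 1/\epsilon^*\}$.

(b) Take a cube $Q=\{y\mid\|y-\bar x\|\le r\}\subset U$ with $r>0$. By convexity $f$ is bounded above on $Q$ by its largest value at a corner, so $f(y)-f(\bar x)\le Lr$ on $Q$ for some $L\ge0$. Let $x\in S$ and $\rho=\rho(x)$. If $\rho=0$, then (4) is immediate. Otherwise $y=\bar x+r(\mu(x)-x)/\rho$ lies in $Q$, and

$$
(6)\qquad \frac{rx+\rho y}{r+\rho}=\frac{r\mu(x)+\rho\bar x}{r+\rho}\in\bar S .
$$

The value of $f$ at this point is at least $f(\bar x)$, so convexity gives $(r+\rho)f(\bar x)\le rf(x)+\rho f(y)$. Therefore

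$$
f(\bar x)-f(x)\le\frac{\rho}{r}\bigl(f(y)-f(\bar x)\bigr)\le L\rho ,
$$

and (4) holds.

(c) For small $\delta>0$ the compact set $N=\{x\mid\rho(x)\le\delta\}$ lies in $U$. It contains the segment from $x$ to $\mu(x)$ for each $x\in N$. The mean value theorem gives (3) with any $K>\max_N\|\nabla f\|_1$, and case (a) applies. $\square$

The split at $\rho(x)=\delta$ and the reduction of (c) to (a) are taken from [13]. The passage from (4) to (5) is the familiar exact penalty argument; compare [5, Proposition 2.4.3]. The auxiliary point in (6) is a variant of the one classically used to prove that convex functions are locally Lipschitz [15, Theorem 10.4]. Placing it near $\bar x$, wherever $x$ may be, lets one constant serve for an unbounded $\bar S$.

**Example 1.** Case (a) of the theorem implies Lemma 1, so the lemma proves nothing beyond what is required. Take $f(x)=-\min\{\rho(x),1\}$, which is bounded, vanishes on $\bar S$ and satisfies (3). The theorem gives $g\ge\epsilon\min\{\rho,1\}$ on $S$ for some $\epsilon>0$. If $x\in S$ and $\rho(x)>1$, the feasible point $x'=\mu(x)+(x-\mu(x))/\rho(x)$ satisfies $\rho(x')\ge\rho(x)-\|x-x'\|=1$. Hence $g(x)/\rho(x)=g(x')\ge\epsilon$. Thus $g\ge\epsilon\rho$ throughout $S$.

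We turn to consequences, beginning with the local result [13, Theorem 3].

**Theorem 2.** *Let $\bar x$ be a local minimizer of $f$ on $\bar S$. Suppose that either (a) $f$ satisfies (3), or (b) $f$ is convex on an open ball about $\bar x$. Then $\bar x$ is a local solution of (2) for all small $\epsilon\ge0$.*

**Proof.** Choose $Q=\{y\mid\|y-\bar x\|\le r\}$, $r>0$, so that $\bar x$ minimizes $f$ on $\bar S\cap Q$.

(a) Let $x\in S$ and $\|x-\bar x\|\le\min\{\delta,r/2\}$. Since $\rho(x)\le\|x-\bar x\|$, we have $\rho(x)\le\delta$ and $\mu(x)\in Q$. Hence $f(\bar x)-f(x)\le f(\mu(x))-f(x)\le K\rho(x)$. So (4) and (5) hold at these points with $L=K$.

(b) Shrink $Q$ until it lies in the ball. Apply Theorem 1(b) to the linear program with feasible set $S\cap Q$, whose solution set is $\bar S\cap Q$. $\square$

The conclusion of the next result [13, Theorem 1] involves multipliers, so we need the optimality conditions of linear programming. They are classical, but to keep the paper self-contained we deduce them from Theorem 1 in the Appendix.

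**Lemma 2.** *If $\bar x$ minimizes a linear function $qx$ on $S$, then $q=A^Tu$ for some $u\ge0$ with $u(A\bar x-b)=0$.*

**Theorem 3.** *Let $f$ be differentiable at each point of $\bar S$. Suppose that $\{x\in\bar S\mid f(x)\le\beta\}$ is nonempty and bounded for some $\beta$, or that the problem*

$$
(7)\qquad\text{Minimize } f(x)\quad\text{subject to } Ax\ge b,\quad px\le\bar\theta
$$

*has a Karush-Kuhn-Tucker point. Then there are $\bar x\in\bar S$ and $\bar\epsilon>0$ such that for every $\epsilon\in[0,\bar\epsilon]$ the Karush-Kuhn-Tucker conditions of (2),*

$$
p+\epsilon\nabla f(\bar x)=A^Tu,\qquad u\ge0,\qquad u(A\bar x-b)=0,
$$

*have a solution $u$. If $f$ is also convex at $\bar x$, then $\bar x\in\bar S(\epsilon)$ for these $\epsilon$.*

**Proof.** We first find $\bar x\in\bar S$ such that $c=\nabla f(\bar x)$ satisfies $c(x-\bar x)\ge0$ on $\bar S$. Under the first hypothesis the level set is compact, so $f$ has a minimizer on the convex set $\bar S$, and this point will do. Under the second, take the Karush-Kuhn-Tucker point $\bar x$ of (7). Then $c=A^Tv-\gamma p$ with $v\ge0$, $\gamma\ge0$ and $v(A\bar x-b)=0$. Hence $c(x-\bar x)=v(Ax-b)\ge0$ on $\bar S$.

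Theorem 1(b), applied to the linear perturbation $cx$, now gives $\bar\epsilon>0$ such that

$$
(8)\qquad (p+\epsilon c)(x-\bar x)\ge0\quad\text{for } x\in S,\ \epsilon\in[0,\bar\epsilon].
$$

Lemma 2 supplies $u$. If $f$ is convex at $\bar x$, then $f(x)-f(\bar x)\ge c(x-\bar x)$, and (8) shows that $\bar x$ solves (2). $\square$

**Example 2.** The last assertion of Theorem 1 in the report [13] also allows $f$ to be merely pseudoconvex at $\bar x$. That clause is false. Let $n=1$, $S=[0,\infty)$, $p=1$ and $f(x)=-e^x$. Then $\bar S=\{0\}$, so the level set hypothesis holds. The function $f$ is pseudoconvex, since $f'(x)(y-x)\ge0$ implies $y\le x$ and hence $f(y)\ge f(x)$. Yet $x-\epsilon e^x$ is unbounded below on $S$ for every $\epsilon>0$. By (8), the assertion does hold for each $\epsilon\in[0,\bar\epsilon]$ for which the whole objective $px+\epsilon f(x)$ is pseudoconvex at $\bar x$.

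The two corollaries of [13] follow directly.

**Corollary 1.** *Suppose that $\bar S=\{\bar x\}$ and $f$ is differentiable at $\bar x$. Then $\bar x$ satisfies the Karush-Kuhn-Tucker conditions of (2) for small $\epsilon\ge0$. If (2) is solvable for some positive $\epsilon$, then also $\bar S(\epsilon)=\{\bar x\}$ for small $\epsilon\ge0$.*

**Proof.** Theorem 3 gives the first claim. Since $\mu\equiv\bar x$, differentiability at $\bar x$ implies (3), and Theorem 1(a) gives the second. $\square$

**Corollary 2.** *Suppose that $f$ is strictly convex on an open convex set containing $S$ and that $\bar x$ minimizes $f$ on $\bar S$. Then $\bar S(\epsilon)=\{\bar x\}$ for small $\epsilon>0$.*

**Proof.** By Theorem 1(b), $\bar x$ solves (2), and the objective of (2) is strictly convex. $\square$

## Appendix

For $x\in S$ let $I(x)=\{i\mid A_ix=b_i\}$ be the set of active constraints.

**Proof of Lemma 1.** Fix $\bar x\in\bar S$. Only finitely many active sets occur at points of $S\setminus\bar S$. For each of them pick one point of $S\setminus\bar S$ at which it occurs, and call the resulting finite, possibly empty, set $Y$. Since $p(y-\bar x)>0$ on $Y$, we can choose $\alpha>0$ with

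$$
(9)\qquad \alpha\|y-\bar x\|<p(y-\bar x)\quad\text{for all } y\in Y .
$$

Let $x\in S$. On the closed set $S$ the continuous function $\varphi(z)=g(z)+\alpha\|z-x\|$ is at least $\alpha\|z-x\|$, so it attains its minimum at some $z\in S$.

Suppose that $z\notin\bar S$, and take $y\in Y$ with $I(y)=I(z)$. For $i\in I(z)$ we have $A_i(\bar x-y)=A_i\bar x-b_i\ge0$, and the other constraints are slack at $z$. Thus $z+t(\bar x-y)\in S$ for small $t>0$. By the triangle inequality and (9),

$$
\varphi\bigl(z+t(\bar x-y)\bigr)-\varphi(z)\le t\bigl(\alpha\|y-\bar x\|-p(y-\bar x)\bigr)<0,
$$

a contradiction. Hence $z\in\bar S$, and

$$
\alpha\rho(x)\le\alpha\|z-x\|=\varphi(z)\le\varphi(x)=g(x).\qquad\square
$$

Minimizing a function plus a multiple of a distance is the finite-dimensional form of Ekeland's device [7, 11], and its use for error bounds is well established [1, 2, 6]. The appeal to finitely many active sets is also standard in work on Hoffman's bound. The saving here comes from the directions $\bar x-y$, which reduce the slope estimate to the choice (9).

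**Proof of Lemma 2.** Put $I=I(\bar x)$. If $A_ih\le0$ for all $i\in I$, then $\bar x-sh\in S$ for small $s>0$, so $qh\le0$. The origin therefore minimizes $-qh$ over the solution set of the following linear program in $(h,t)$:

$$
\text{Minimize } t\quad\text{subject to } t\ge0,\quad t\ge A_ih\ \ (i\in I).
$$

By Theorem 1(b) there is an $\epsilon>0$ such that $t-\epsilon qh\ge0$ for all feasible $(h,t)$. Let $W$ be the convex hull of $0$ and the $A_i$, $i\in I$. Taking the least feasible $t$ for each $h$ gives

$$
\epsilon qh\le\max_{w\in W}wh\quad\text{for all } h\in R^n .
$$

Let $w_0$ be the point of the compact convex set $W$ nearest to $\epsilon q$ in the Euclidean norm, and take $h=\epsilon q-w_0$. Differentiating the squared distance along the segment from $w_0$ to any $w\in W$ shows that $wh\le w_0h$. Hence $hh=\epsilon qh-w_0h\le0$, and $\epsilon q=w_0\in W$. So $q$ is a nonnegative combination of the active rows of $A$. $\square$
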